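# A Short Proof for the New Q(λ)

Claude

*Autonomous unpublished manuscript*

## Abstract

The Q(λ) algorithm of Sutton, Mahmood, Precup and van Hasselt keeps a vector of provisional weights, with which it retracts earlier updates when behavior departs from the target policy. Their main theorem says that, under offline updating, its accumulated updates equal those of an interim forward view at every horizon. Their proof works out how each forward-view error changes as the horizon advances, and then turns sums over the whole history into recursions. This paper shows that neither calculation is needed. By linearity it is enough to follow a single visit. For a single visit, a one-line invariant shows that the algorithm produces the terms of the forward view one at a time. The proof is self-contained and adds no assumptions. The companion theorem for off-policy TD(λ) follows by substitution.

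## 1. Off-policy traces and their equivalence proofs

An algorithm with eligibility traces has two descriptions. Its *forward view* says how each visit should be credited in light of later events, and its *backward view* is the incremental rule that is actually run. For TD(λ), the two are reconciled by collecting the updates due to each visit (Sutton 1988, Sutton & Barto 1998, Chapter 7).

The off-policy case is more delicate. Watkins's (1989) Q(λ) bootstraps at each exploratory action, even when $\lambda=1$. Sutton et al. (2014) removed this defect by combining importance sampling (Precup et al. 2000) with *provisional weights*, and they proved an equivalence at every finite horizon. We use the preliminary version of their paper, *A New Q(λ)*, and call it *the source*. Its main result is Theorem 5.

The source proves that theorem in four stages. It derives a recursion in the horizon for the forward-view error, through a six-term expansion. It subtracts the total forward updates at consecutive horizons. It converts the resulting sums over the history into recursions for the trace and for the provisional weights. Finally, it telescopes. Off-policy TD(λ) and on-policy TD(λ) each get a separate derivation.

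Comparing consecutive horizons is also the method behind the true online equivalences of van Hasselt et al. (2014) and van Hasselt and Sutton (2015), which concern other algorithms. Mahmood (2017) treats incremental off-policy algorithms at length. We know of no later simplification of Theorem 5, although our line-by-line comparison is with the source only.

Our contribution is a proof that replaces all four stages with a reduction to one visit and one short induction. Two ingredients are borrowed. Following one visit is the classical idea for TD(λ), and Daley et al. (2024) describe it in terms of an impulse response. The meaning of the provisional weights comes from the source, and our formula (8) is one summand of its closed form for them. What we add is the observation that, for one visit, the part shared by the two update rules collapses to a single term, (9). The forward view can then be read directly off the algorithm.

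## 2. The forward and backward views

An agent following a behavior policy $b$ generates a trajectory $S_0,A_0,R_1,S_1,A_1,\ldots$ and learns about a target policy $\pi$. Let $\gamma_t=\gamma(S_t)$ and $\lambda_t=\lambda(S_t)$ be the termination and bootstrapping parameters, $\rho_t=\pi(A_t|S_t)/b(A_t|S_t)$ the importance-sampling ratio, $\boldsymbol\phi_t=\boldsymbol\phi(S_t,A_t)\in\mathbb R^d$ the feature vector, and $\alpha$ the step size. As in the source, updating is offline, so the weight vector $\boldsymbol\theta$ is held fixed while updates accumulate. We abbreviate the estimated action value and state value by

$$q_t=\boldsymbol\theta^\top\boldsymbol\phi(S_t,A_t),\qquad v_t=\sum_a\pi(a|S_t)\,\boldsymbol\theta^\top\boldsymbol\phi(S_t,a).$$

The forward view is built from undiscounted $n$-step errors and their weights,

$$\epsilon_k^{(n)}=R_{k+1}+\cdots+R_{k+n}-q_k,\qquad D_k^{(n)}=\prod_{i=k+1}^{k+n}\gamma_i\lambda_i\rho_i, \tag{1}$$

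where $\epsilon_k^{(0)}=-q_k$ and $D_k^{(0)}=1$. At horizon $t$, it assigns to the visit at time $k<t$ the update $\alpha\delta^\rho_{k,t}\boldsymbol\phi_k$, with

$$\begin{aligned}
\delta^\rho_{k,t}={}&\sum_{n=1}^{t-k-1}D_k^{(n-1)}\Big[(1-\gamma_{k+n}\lambda_{k+n})\,\epsilon_k^{(n)}+\gamma_{k+n}(1-\lambda_{k+n})\,v_{k+n}\Big]\\
&+D_k^{(t-k-1)}\Big[\epsilon_k^{(t-k)}+\gamma_tv_t\Big].
\end{aligned}\tag{2}$$

The backward view, equations (27)–(30) of the source, starts from $\boldsymbol e_{-1}=\boldsymbol u_0=\boldsymbol 0$ and computes

$$\boldsymbol e_t=\boldsymbol\phi_t+\gamma_t\lambda_t\rho_t\,\boldsymbol e_{t-1}, \tag{3}$$

$$\Delta\boldsymbol\theta_t=\alpha(R_{t+1}+\gamma_{t+1}v_{t+1}-q_t)\,\boldsymbol e_t+\big\{\alpha(q_t-v_t)(\boldsymbol e_t-\boldsymbol\phi_t)+\rho_t\boldsymbol u_t\big\}-\boldsymbol u_t, \tag{4}$$

$$\boldsymbol u_{t+1}=\gamma_{t+1}\lambda_{t+1}\Big(\alpha(R_{t+1}+v_{t+1}-q_t)\,\boldsymbol e_t+\big\{\alpha(q_t-v_t)(\boldsymbol e_t-\boldsymbol\phi_t)+\rho_t\boldsymbol u_t\big\}\Big). \tag{5}$$

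We have split the source's term $(\rho_t-1)\boldsymbol u_t$ in two so that the same expression, in braces, appears in both (4) and (5).

From here on, we read (1)–(5) as definitions for **arbitrary** real sequences $R_t,\gamma_t,\lambda_t,\rho_t,q_t,v_t$ and arbitrary vectors $\boldsymbol\phi_t$. This includes the setting above. It also lets us set a vector $\boldsymbol\phi_t$ to zero without changing any of the scalars.

## 3. Analysis of a single visit

Suppose that only the visit at time 0 enters the trace, and write $\epsilon_n$ for $\epsilon_0^{(n)}$.

**Lemma 1.** *If $\boldsymbol\phi_n=\boldsymbol 0$ for all $n\ge1$, then for all $n\ge0$,*

$$\Delta\boldsymbol\theta_n=\alpha(\epsilon_{n+1}+\gamma_{n+1}v_{n+1})\,\boldsymbol e_n-\boldsymbol u_n, \tag{7}$$

$$\boldsymbol u_{n+1}=\alpha\gamma_{n+1}\lambda_{n+1}(\epsilon_{n+1}+v_{n+1})\,\boldsymbol e_n. \tag{8}$$

*Proof.* We show by induction that the expression in braces is

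$$\alpha(q_n-v_n)(\boldsymbol e_n-\boldsymbol\phi_n)+\rho_n\boldsymbol u_n=\alpha(\epsilon_n+q_n)\,\boldsymbol e_n. \tag{9}$$

At $n=0$ both sides vanish, since $\boldsymbol e_0=\boldsymbol\phi_0$, $\boldsymbol u_0=\boldsymbol 0$ and $\epsilon_0=-q_0$.

Given (9) at $n$, substitute it into (4) and (5). The terms in $q_n$ cancel and $\epsilon_n+R_{n+1}=\epsilon_{n+1}$, which gives (7) and (8). Since $\boldsymbol\phi_{n+1}=\boldsymbol 0$, multiplying (8) by $\rho_{n+1}$ and using (3) gives

$$\rho_{n+1}\boldsymbol u_{n+1}=\alpha(\epsilon_{n+1}+v_{n+1})\,\boldsymbol e_{n+1}.$$

Adding $\alpha(q_{n+1}-v_{n+1})\,\boldsymbol e_{n+1}$ to both sides gives (9) at $n+1$. □

In words, each step adds the newest sub-backup in full and withdraws the provisional part of the previous one.

## 4. Interim equivalence for Q(λ)

**Theorem 1** (Theorem 5 of the source). *The backward view (3)–(5) is equivalent to the forward view (2). That is, for every horizon $t\ge1$,*

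$$\sum_{n=0}^{t-1}\Delta\boldsymbol\theta_n=\sum_{k=0}^{t-1}\alpha\,\delta^\rho_{k,t}\,\boldsymbol\phi_k. \tag{10}$$

*Proof.* With the scalars fixed, both sides are linear functions of $(\boldsymbol\phi_0,\ldots,\boldsymbol\phi_{t-1})$. So we may assume that every feature vector is zero except one, $\boldsymbol\phi_k$. The algorithm then makes no update before time $k$, and it reaches that time in its initial state, $\boldsymbol e_{k-1}=\boldsymbol u_k=\boldsymbol 0$. By shifting the origin of time, we may take $k=0$.

Now sum (7), using $\boldsymbol u_0=\boldsymbol 0$ and (8):

$$\sum_{n=0}^{t-1}\Delta\boldsymbol\theta_n=\alpha\sum_{n=1}^{t}(\epsilon_n+\gamma_nv_n)\,\boldsymbol e_{n-1}-\alpha\sum_{n=1}^{t-1}\gamma_n\lambda_n(\epsilon_n+v_n)\,\boldsymbol e_{n-1}.$$

By (3), $\boldsymbol e_{n-1}=D_0^{(n-1)}\boldsymbol\phi_0$. The right side is therefore $\alpha\delta^\rho_{0,t}\boldsymbol\phi_0$, term by term: the indices $n<t$ give the first line of (2), and $n=t$ gives the second. □

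The proof never divides and takes no expectations or limits. It therefore covers every trajectory, including those on which some $\rho_t$, $\gamma_t$ or $\lambda_t$ is zero, and it covers greedy or time-varying target policies.

The retraction of updates is also visible in Lemma 1. If $\rho_m=0$ for some $m\ge1$, then $\boldsymbol e_m=\boldsymbol 0$, and (7) reads $\Delta\boldsymbol\theta_m=-\boldsymbol u_m$. When $\lambda_m=1$, this reduces the $m$th sub-backup from $\epsilon_m+\gamma_mv_m$ to $(1-\gamma_m)\epsilon_m$, so the bootstrapped value $v_m$ disappears.

## 5. Interim equivalence for TD(λ)

For state values, let $\boldsymbol x_t$ be the feature vector of $S_t$, and put $q_t=v_t=\boldsymbol\theta^\top\boldsymbol x_t$ and $\bar\delta_k^{(n)}=\epsilon_k^{(n)}+v_{k+n}$. The source's forward view for off-policy TD(λ) assigns to time $k$ the update $\alpha\delta^{\mathrm{TD}}_{k,t}\boldsymbol x_k$, where

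$$\begin{aligned}
\delta^{\mathrm{TD}}_{k,t}={}&\rho_k\sum_{n=1}^{t-k-1}D_k^{(n-1)}\Big[(1-\gamma_{k+n})\,\epsilon_k^{(n)}+\gamma_{k+n}(1-\lambda_{k+n})\,\bar\delta_k^{(n)}\Big]\\
&+\rho_kD_k^{(t-k-1)}\Big[(1-\gamma_t)\,\epsilon_k^{(t-k)}+\gamma_t\,\bar\delta_k^{(t-k)}\Big].
\end{aligned}\tag{11}$$

Its backward view, again started from $\boldsymbol e_{-1}=\boldsymbol u_0=\boldsymbol 0$, is

$$\begin{aligned}
\boldsymbol e_t&=\rho_t(\boldsymbol x_t+\gamma_t\lambda_t\boldsymbol e_{t-1}),\\
\Delta\boldsymbol\theta_t&=\alpha(R_{t+1}+\gamma_{t+1}v_{t+1}-v_t)\,\boldsymbol e_t+(\rho_t-1)\boldsymbol u_t,\\
\boldsymbol u_{t+1}&=\gamma_{t+1}\lambda_{t+1}\big(\alpha\bar\delta_t^{(1)}\boldsymbol e_t+\rho_t\boldsymbol u_t\big).
\end{aligned}\tag{12}$$

**Theorem 2** (Theorem 4 of the source). *For every $t\ge1$, the updates (12) satisfy*

$$\sum_{n=0}^{t-1}\Delta\boldsymbol\theta_n=\sum_{k=0}^{t-1}\alpha\,\delta^{\mathrm{TD}}_{k,t}\,\boldsymbol x_k.$$

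*Proof.* Apply Theorem 1 with $q_t=v_t$ and $\boldsymbol\phi_t=\rho_t\boldsymbol x_t$. Then (3)–(5) become (12), and expanding $\bar\delta_k^{(n)}$ in (11) gives $\delta^{\mathrm{TD}}_{k,t}=\rho_k\delta^\rho_{k,t}$. □

When every $\rho_t$ is 1, the provisional weights drop out of $\Delta\boldsymbol\theta_t$. Theorem 2 then gives the source's interim equivalence for conventional TD(λ).

## 6. Conclusion and future work

The equivalence theorem for the new Q(λ) follows from linearity and the invariant (9), and the source's two TD(λ) equivalences are special cases of it.

Because the scalars are arbitrary, (10) also holds when $q_t$ and $v_t$ come from a nonlinear approximator or from changing weights, provided each is computed once and reused wherever it occurs. The forward view then uses those same stored values. This is weaker than a true online equivalence in the sense of van Seijen and Sutton (2014), whose forward view recomputes the predictions being corrected at each horizon. We do not address that question, or convergence. It would be interesting to know whether following a single visit shortens the true online proofs as well.
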